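\documentclass[11pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{booktabs}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage[hidelinks]{hyperref}

\newcommand{\cH}{\mathcal{H}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\SDT}{\textnormal{SDT}}
\newcommand{\RDT}{\textnormal{RDT}}
\newcommand{\MBDT}{\textnormal{MBDT}}
\newcommand{\PCRDT}{\textnormal{$r$-PCDT}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{observation}[theorem]{Observation}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}

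\title{Decision Trees with Release Dates, Due Dates and Limited Rounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study \textsc{Optimal Decision Tree} as a scheduling problem. There are $n$ explicitly given hypotheses, each with an arbitrary nonnegative nondecreasing penalty for the time of its identification. Each test takes unit time and has a release date. We give a deterministic polynomial-time algorithm that uses $\cO(\epsilon^{-1}\log n)$ times as many machines as the optimum and pays at most $1+\epsilon$ times its total penalty. No date is relaxed. For the maximum penalty, and in particular for maximum lateness, $\cO(\log n)$ times as many machines suffice to match the optimum exactly. This settles, for unit tests without precedence constraints, a direction proposed by Szyfelbein and Dereniowski. The factor $\log n$ is necessary unless $\mathrm{P}=\mathrm{NP}$, and a polynomial dependence on $1/\epsilon$ is necessary under the Hypergraph Dense versus Random conjecture.

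The algorithm needs no additional rounds of adaptivity. Hence, for every $r$, the smallest batch size that permits identification in $r$ rounds can be approximated within $\cO(\log n)$ using $r$ rounds. Under precedence constraints, we approximate the worst-case number of tests of the best $r$-round strategy within $\cO(r\log n)$ for inforests, $\cO(r\log^2 n)$ for outforests and $\cO(r\sqrt m\log n)$ for arbitrary orders on $m$ tests. For precedence constraints together with dates we prove a weaker guarantee, in which time is stretched. All the algorithms come from one reduction to weighted coverage, which rounds a semidefinite relaxation.
\end{abstract}

\section{Introduction}

In \textsc{Optimal Decision Tree}, a questioner must identify a target hidden in a set $\cH$ of $n$ \emph{hypotheses}. The questioner has a set $\cT$ of $m$ \emph{tests}. A test is a partition of $\cH$, and performing it reveals the part that contains the target. Later tests may depend on earlier replies, and the classical goal is to use few tests in the worst case or on average.

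Szyfelbein and Dereniowski \cite{SD} view such a strategy as a schedule and study it under precedence constraints. They close by proposing other notions from scheduling: release dates on tests, due dates on hypotheses, and objectives such as maximum lateness and total tardiness. They report knowing no results of this kind. These notions are natural in diagnosis, where some examinations become possible only after several days and some conditions must be recognized sooner than others.

It is NP-hard even to decide whether all due dates can be met, so total tardiness has no finite approximation ratio unless $\mathrm{P}=\mathrm{NP}$. The usual remedy is \emph{resource augmentation} \cite{KP,PSTW}: the dates stay fixed, and the algorithm receives more machines or faster ones. We determine how much augmentation decision trees require.

The standard approach to decision trees halves the set of candidates $\cO(\log n)$ times, each time at a cost comparable to the optimum. Dates obstruct it in two ways. First, the halving stages are sequential, so additional machines cannot run them side by side. Second, time does not carry over. A test may be released just before a due date, and the purpose of all earlier tests may be to decide which late test to perform. The early slots must then collect the particular information that the late slots will need. We handle both difficulties with a potential that measures how far the algorithm has fallen behind a relaxed optimal strategy, and we show how to keep it from growing whatever the replies are.

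\subsection{Related Work}

\paragraph{Optimal Decision Tree}
Logarithmic approximations are known for the worst case \cite{Arkin}, for the average case \cite{GNR}, and for both at once \cite{CLS}. Under precedence constraints, \cite{SD} reduces the problem to precedence-constrained covering. For the worst case it obtains ratios $\cO(\log n)$, $\cO(\log^2 n)$ and $\cO(\sqrt m\log n)$ for inforests, outforests and arbitrary orders, respectively. In all these results the computed tree may be deeper than the optimal one.

\paragraph{Rounds of adaptivity}
Identification in one round is the \textsc{Test Set} problem, whose approximation threshold is logarithmic \cite{BDK}. Work on several rounds \cite{AAK,GGN} compares an $r$-round strategy with the \emph{fully adaptive} optimum. With $n$ explicit scenarios, the loss against that benchmark is $n^{1/r}$ up to factors polynomial in $r$ and $\log n$ \cite{GGN}. Our benchmark is the best strategy with the \emph{same} rounds. We know of no earlier logarithmic guarantee against it for a general number of rounds.

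\paragraph{Scheduling with general penalties}
Bansal and Pruhs \cite{BP} treat release dates and arbitrary nondecreasing completion-time penalties for preemptive jobs on one machine. There the set of jobs is known in advance. In a decision tree, the tests that have to be performed depend on the replies.

\subsection{Our results and techniques}

\paragraph{Approximation Results.}
Our main result, Theorem~\ref{thm:main}, is a reduction. Suppose that time is divided into slots, each with its own family of admissible batches of tests. Suppose also that we can approximate, within a factor $\beta$, the largest weight of pairs of hypotheses that one admissible batch separates. Then $\cO(\beta\epsilon^{-1}\log n)$ batches per slot, all chosen before any of their replies is seen, suffice to come within $1+\epsilon$ of the optimal total penalty. The bound is independent of the number of slots. Table~\ref{tab:results} lists the consequences.

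\begin{table}[ht]
\caption{Guarantees for unit-time tests. The first three rows have no precedence constraints.}
\label{tab:results}
\centering\small
\begin{tabular}{llll}
\toprule
\textbf{constraints} & \textbf{objective} & \textbf{guarantee} & \\
\midrule
release dates & total penalty & $1+\epsilon$, machines $\times\,\cO(\epsilon^{-1}\log n)$ & Thm.~\ref{thm:dates}\\
release dates & maximum penalty & optimal, machines $\times\,\cO(\log n)$ & Thm.~\ref{thm:dates}\\
$r$ rounds & batch size & $\cO(\log n)$ & Cor.~\ref{cor:batch}\\
\midrule
$r$ rounds, inforest & worst-case tests & $\cO(r\log n)$ & Cor.~\ref{cor:rounds}\\
$r$ rounds, outforest & worst-case tests & $\cO(r\log^2 n)$ & Cor.~\ref{cor:rounds}\\
$r$ rounds, any order & worst-case tests & $\cO(r\sqrt m\log n)$ & Cor.~\ref{cor:rounds}\\
\bottomrule
\end{tabular}
\end{table}

For fixed $r$, the last three ratios equal those that \cite{SD} obtains with unlimited adaptivity. Corollary~\ref{cor:stretch} treats precedence constraints, release dates and penalties together, but only after stretching time.

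The relaxation gives each hypothesis a vector at each time. The vector stands for the node of the optimal tree that the hypothesis has reached. The algorithm keeps the vectors of its remaining candidates inside a small ball. Two hypotheses that the relaxation has told apart have distant vectors, so they cannot both remain candidates. The centre of the ball is a mixture of hypotheses, and the algorithm imitates the tests that the relaxation assigns to this mixture.

The centre has to move as candidates are eliminated. Bounding each move by the triangle inequality would lose a constant factor in the radius every time. Instead, we use a smoothed squared radius and prove a one-step inequality in which the old value has coefficient exactly one (Lemma~\ref{lem:step}). The remaining term is a sum over pairs of hypotheses, and a greedy covering step cancels it for all possible replies simultaneously.

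Several ingredients come from elsewhere. Barnum, Saks and Szegedy \cite{BSS} describe quantum query algorithms by the Gram matrices of their states. Our relaxation follows that idea, with constraints suited to classical batches. The covering step uses exponential weights as in Young's oblivious rounding \cite{Young}. Obtaining a cutting plane from a failed rounding attempt is an established technique, see \cite{CFLP}.

\paragraph{Hardness Results.}
Unless $\mathrm{P}=\mathrm{NP}$, a polynomial-time algorithm needs $(1-o(1))\ln n$ machines to meet due dates that one machine can meet (Theorem~\ref{thm:loghard}). The same construction shows that, for fixed $r$, the ratios for batch size and for inforests are tight up to constants. The slack $\epsilon$ is also needed. Under the Hypergraph Dense versus Random conjecture, $\epsilon^{-c}n^{o(1)}$ machines do not suffice for any $c<1/4$, if the running time is to be polynomial in the input size and $1/\epsilon$ (Corollary~\ref{cor:eps}).

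\subsection{Organization}
Section~\ref{sec:prelim} defines the problems. Section~\ref{sec:main} proves the reduction, and Section~\ref{sec:apps} applies it to dates, rounds and precedence constraints. Section~\ref{sec:hard} contains the lower bounds.

\section{Preliminaries and problem definitions}\label{sec:prelim}

We write $[k]=\{1,\dots,k\}$. We assume that $n\ge2$, that the tests are listed explicitly, and that any two hypotheses lie in different parts of some test.

\medskip\noindent\textbf{Batches and strategies.}
A \emph{batch} is a set of tests. It \emph{separates} a pair $(h,g)$ if one of its tests puts $h$ and $g$ in different parts. A \emph{strategy with $T$ slots} is a rooted tree with all leaves at depth $T$. Every node has a \emph{cell}, which is a nonempty subset of $\cH$, and the cell of the root is $\cH$. A node at depth $\tau-1$ carries the batch, possibly empty, that is performed in slot $\tau$. The cells of its children are the classes into which this batch splits its cell. The \emph{identification time} $C_h$ is the least depth at which $\{h\}$ is a cell, and $C_h=T+1$ if there is no such depth. Each depth has at most $n$ nodes.

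\begin{problem}[\textsc{Slotted Decision Tree} (\SDT)]
We are given $\cH$, $\cT$, and integer penalties $0=p_h(0)\le p_h(1)\le\dots\le p_h(T+1)$ for each $h\in\cH$. Each slot $\tau\in[T]$ has a family $\cB_\tau$ of \emph{admissible} batches, with $\emptyset\in\cB_\tau$. Find a strategy that uses admissible batches and minimizes the cost $\sum_h p_h(C_h)$.
\end{problem}

The families may be exponentially large, and we access them only through the following oracle. For weights $\omega\colon\cH\times\cH\to\mathbb{Q}_{\ge0}$, let $\omega(B)$ be the total weight of the pairs that $B$ separates.

\begin{definition}
Let $\beta\ge1$ be rational. A \emph{$\beta$-oracle} is a polynomial-time procedure that, given $\tau$ and $\omega$, returns a batch $B$, not necessarily admissible, with $\beta\,\omega(B)\ge\max_{B'\in\cB_\tau}\omega(B')$.
\end{definition}

\noindent\textbf{Scheduling problems.}
With $b$ machines, a batch of at most $b$ tests can be performed in each unit interval $(\theta-1,\theta]$, for $\theta=1,2,\dots$. A test $t$ with release date $r_t$ may belong to this batch only if $\theta>r_t$. A set of tests is \emph{closed} with respect to a partial order if it contains all predecessors of its members. In an \emph{inforest} every test has at most one immediate successor, and in an \emph{outforest} at most one immediate predecessor.

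\begin{problem}[\textsc{Decision Tree with Release Dates} (\RDT)]
We are given $\cH$, $\cT$, a number $b$ of machines, nonnegative integer release dates written in binary, and nondecreasing, polynomial-time computable, nonnegative integer penalties $p_h$. Find a strategy that identifies every hypothesis and minimizes $\sum_h p_h(C_h)$, or $\max_h p_h(C_h)$.
\end{problem}

Weighted tardiness, the weighted number of late hypotheses and the expected identification time under any rational prior are special cases. So is maximum lateness, after adding a common constant.

\begin{problem}[\textsc{Minimum Batch Decision Tree} (\MBDT)]
Given $\cH$, $\cT$ and $r\le n$, find a strategy with $r$ slots that identifies every hypothesis and minimizes the size of its largest batch.
\end{problem}

\begin{problem}[\textsc{$r$-Round Precedence Constrained Decision Tree} (\PCRDT)]
We are given $\cH$, $\cT$, a partial order on $\cT$ and $r\le n$. Find a strategy with $r$ slots that identifies every hypothesis, such that after each slot the set of tests performed so far is closed. Minimize the largest number of distinct tests on a root-to-leaf path.
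\end{problem}

In each problem, $\OPT$ denotes the optimal value without any augmentation.

\medskip\noindent\textbf{Analytic tools.}
Let $\Delta(X)$ be the set of probability distributions on a finite set $X$, and let $\Ent(\lambda)=-\sum_x\lambda_x\ln\lambda_x$. The Gibbs variational principle states that, for real numbers $a_x$,
\begin{equation}\label{eq:gibbs}
\max_{\lambda\in\Delta(X)}\Big\{\sum_x\lambda_xa_x+\Ent(\lambda)\Big\}=\ln\sum_xe^{a_x}.
\end{equation}
We also use three standard facts from \cite{GLS}.
\begin{enumerate}
\item[(E1)] Let $K\subseteq[-2,2]^D$ be an unknown box whose sides have length at least $\rho$. The ellipsoid method proposes rational points, and each is answered by a linear inequality that is valid on $K$ and violated by the point. This can continue for only $\operatorname{poly}(D,\log(1/\rho))$ steps. The points have polynomial bit length, and each step takes polynomial time.
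\item[(E2)] A rational symmetric matrix that is not positive semidefinite can be separated from the positive semidefinite cone in polynomial time.
\item[(E3)] A Lipschitz convex function that can be evaluated efficiently to any precision can be minimized over a simplex, up to a prescribed additive error, in polynomial time.
\end{enumerate}

\section{Slotted Decision Trees via Pair Covering}\label{sec:main}

Fix an instance of \SDT{} with a $\beta$-oracle, a rational $\epsilon\in(0,1]$, and an integer guess $P\ge0$ for the optimum. Put
\[
k=\Big\lceil\frac{32\beta\ln n}{\epsilon}\Big\rceil,\qquad s=\frac{k}{4\beta},\qquad \eta=\frac1{14sT}.
\]
Thus $s\ge8\epsilon^{-1}\ln n\ge1$. The parameter $\eta$ only absorbs numerical errors and can be taken to be zero on a first reading.

\subsection{The relaxation}

The relaxation has vectors $v^\tau_h$ and scalars $y^\tau_h$ for $0\le\tau\le T$, and vectors $w^\tau_{h,g}$ and scalars $d^\tau_f(h,g)$ for $\tau\in[T]$. The indices $f,g,h,h'$ range over $\cH$ and need not be distinct unless we say so. The constraints are
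\begin{align}
\ip{v^0_h}{v^0_g}\ge1-\eta,\qquad \norm{v^\tau_h}^2&\le1+\eta, \tag{S1}\label{S1}\\
\ip{w^\tau_{h,g}}{w^\tau_{h',g}}&\le\ip{v^\tau_h}{v^\tau_{h'}}+\eta, \tag{S2}\label{S2}\\
\ip{v^{\tau-1}_f}{v^{\tau-1}_h-w^\tau_{h,g}}&\le d^\tau_f(h,g)+\eta, \tag{S3}\label{S3}\\
\ip{v^\tau_h}{v^\tau_g}&\le y^\tau_h+\eta\qquad\text{for }g\ne h, \tag{S4}\label{S4}\\
\sum_{h}\sum_{\tau=0}^{T}\big(p_h(\tau+1)-p_h(\tau)\big)\,y^\tau_h&\le P+\epsilon/2. \tag{S5}\label{S5}
\end{align}
Formally, a \emph{point} is a triple $(M,y,d)$, where $M$ is a symmetric matrix whose entries stand for the inner products of all the vectors. The point is \emph{feasible} if $M$ is positive semidefinite with entries in $[-2,2]$, all $y$-values lie in $[0,2]$, all $d$-values lie in $[-1,1]$, and \eqref{S1}--\eqref{S5} hold. The algorithm works with $M$ only and never computes the vectors.

Admissibility of batches does not appear above. It is enforced, when needed, by the \emph{oracle inequalities}
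\begin{equation}\label{eq:cut}
\sum_{h,g}\omega(h,g)\,d^\tau_f(h,g)\le\beta\,\omega(B),
\end{equation}
where $B$ is the answer of the oracle to $(\tau,\omega)$.

\begin{lemma}\label{lem:valid}
There is an efficiently computable rational $\rho>0$ with the following property. If $\OPT\le P$, then some box with all sides at least $\rho$ consists of feasible points that satisfy every oracle inequality.
\end{lemma}
\begin{proof}
Take an optimal strategy and assign orthonormal vectors to its nodes. Let $v^\tau_h$ be the vector of the node at depth $\tau$ whose cell contains $h$. Let $B^\tau_h\in\cB_\tau$ be the batch performed in slot $\tau$ when the target is $h$. Set
\[
y^\tau_h=\mathbf 1[C_h>\tau],\qquad
d^\tau_f(h,g)=\mathbf 1[B^\tau_f\text{ separates }(h,g)],\qquad
w^\tau_{h,g}=\big(1-d^\tau_h(h,g)\big)\,v^{\tau-1}_h.
\]
Tests partition all of $\cH$, so this makes sense even if $f$, $g$ and $h$ lie in different cells. Call the resulting point $(M^*,y^*,d^*)$.

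This point satisfies \eqref{S1}--\eqref{S4} with $0$ in place of $\eta$. For \eqref{S1} and \eqref{S4} this is immediate. The left sides of \eqref{S2} and \eqref{S3} are $0$ or $1$. If that of \eqref{S2} is $1$, then $h$ and $h'$ share a node at depth $\tau-1$, and both give the same replies as $g$ to its batch. They therefore share a node at depth $\tau$. If that of \eqref{S3} is $1$, then $f$ and $h$ share a node at depth $\tau-1$ whose batch separates $(h,g)$, so $d^\tau_f(h,g)=1$. The left side of \eqref{S5} equals $\OPT$. The left side of \eqref{eq:cut} equals $\omega(B^\tau_f)$, which is at most $\beta\,\omega(B)$.

Let $N$ be the order of $M^*$, and choose $\rho\le\eta/(8N)$ with $\rho\sum_hp_h(T+1)\le\epsilon/2$. Consider the box in which every entry of $M$ is within $\rho$ of the corresponding entry of $M^*+\frac\eta4I$, and
\[
y^*\le y\le y^*+\rho,\qquad d^*-\rho\le d\le d^*.
\]
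Every such $M$ is positive semidefinite, because the perturbation has spectral norm at most $N\rho<\eta/4$. Each of \eqref{S1}--\eqref{S4} involves at most two matrix entries and one scalar, so its two sides move by at most $2(\eta/4+\rho)+\rho<\eta$ in total. The range constraints and \eqref{S5} hold by the choice of $\rho$. Finally, \eqref{eq:cut} is preserved because $d\le d^*$ and $\omega\ge0$.
\end{proof}

\subsection{The potential of a cell}

Fix a feasible point. For $\mu\in\Delta(\cH)$ write
\[
v^\tau_\mu=\sum_f\mu_fv^\tau_f,\qquad d^\tau_\mu=\sum_f\mu_fd^\tau_f,\qquad
R_\tau(h,\mu)=1-2\ip{v^\tau_h}{v^\tau_\mu}+\norm{v^\tau_\mu}^2.
\]
If $v^\tau_h$ is a unit vector, then $R_\tau(h,\mu)$ is its squared distance from the \emph{centre} $v^\tau_\mu$.

\begin{definition}[Potential]
For a nonempty set $U\subseteq\cH$ let
\[
Z_\tau(U,\mu)=\sum_{h\in U}e^{sR_\tau(h,\mu)},\qquad
\Phi_\tau(U)=\min_{\mu\in\Delta(\cH)}\ln Z_\tau(U,\mu).
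\]
\end{definition}

Thus $\Phi_\tau(U)/s$ is a smoothed squared radius of the smallest ball around the vectors of $U$. It has a dual description that involves no centre.

\begin{lemma}\label{lem:dual}
$\displaystyle\Phi_\tau(U)=\max_{\lambda\in\Delta(U)}\big\{s\,(1-\norm{v^\tau_\lambda}^2)+\Ent(\lambda)\big\}$.
\end{lemma}
\begin{proof}
By \eqref{eq:gibbs}, $\ln Z_\tau(U,\mu)$ is the maximum over $\lambda\in\Delta(U)$ of
$s\sum_h\lambda_hR_\tau(h,\mu)+\Ent(\lambda)$.
This expression is continuous, concave in $\lambda$ and convex in $\mu$. By the minimax theorem \cite{Sion}, the minimum and the maximum can be exchanged. Now
\[
\sum_h\lambda_hR_\tau(h,\mu)=1-\norm{v^\tau_\lambda}^2+\norm{v^\tau_\lambda-v^\tau_\mu}^2,
\]
which is minimized at $\mu=\lambda$.
\end{proof}

The next lemma is the key step. It bounds the spread of any distribution $\lambda$ after a slot in terms of an arbitrary old centre $\mu$ and the tests assigned to that centre.

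\begin{lemma}\label{lem:step}
For all $\tau\in[T]$ and $\lambda,\mu\in\Delta(\cH)$,
\[
1-\norm{v^\tau_\lambda}^2\le\sum_h\lambda_hR_{\tau-1}(h,\mu)+2\sum_{h,g}\lambda_h\lambda_g\,d^\tau_\mu(h,g)+3\eta.
\]
\end{lemma}
\begin{proof}
Fix $g$, and put $a=\sum_h\lambda_hw^\tau_{h,g}$ and $c=v^{\tau-1}_\mu$. Averaging \eqref{S2} with weights $\lambda_h\lambda_{h'}$, and then using $\norm{a-c}^2\ge0$, gives
\[
\norm{v^\tau_\lambda}^2\ge\norm a^2-\eta\ge2\ip ac-\norm c^2-\eta.
\]
Averaging \eqref{S3} with weights $\mu_f\lambda_h$ gives
\[
\ip ac\ge\ip{v^{\tau-1}_\lambda}{c}-\sum_h\lambda_hd^\tau_\mu(h,g)-\eta.
\]
Together these yield
\[
1-\norm{v^\tau_\lambda}^2\le\Big(1-2\ip{v^{\tau-1}_\lambda}{c}+\norm c^2\Big)+2\sum_h\lambda_hd^\tau_\mu(h,g)+3\eta.
\]
The bracket equals $\sum_h\lambda_hR_{\tau-1}(h,\mu)$. It remains to average over $g$ with weights $\lambda_g$.
\end{proof}

\subsection{Choosing a batch}

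Algorithm~\ref{alg:batch} chooses the batch for a cell $U$ in slot $\tau$. Pairs are ordered, and pairs of the form $(h,h)$ are included.

\begin{algorithm}[ht]
\DontPrintSemicolon
\caption{\textsc{ChooseBatch}$(U,\tau)$, for a fixed feasible point.}\label{alg:batch}
Find a rational $\mu\in\Delta(\cH)$ with $\ln Z_{\tau-1}(U,\mu)\le\Phi_{\tau-1}(U)+\eta$.\;
Let $\nu_h=e^{sR_{\tau-1}(h,\mu)}/Z_{\tau-1}(U,\mu)$ for $h\in U$, and let $q_j(h,g)=\nu_h\nu_g\,e^{j\,d^\tau_\mu(h,g)/\beta}$.\;
$B\gets\emptyset$.\;
\For{$j=1$ \KwTo $k$}{
For each $(h,g)\in U\times U$ not separated by $B$, choose a rational $\omega(h,g)$ between $q_j(h,g)$ and $e^{\eta/k}q_j(h,g)$. Give all other pairs weight $0$.\;
$B_j\gets$ the answer of the oracle to $(\tau,\omega)$.\;
\If{$\sum_{h,g}\omega(h,g)\,d^\tau_\mu(h,g)>\beta\,\omega(B_j)$}{
\Return a violated oracle inequality.\;}
$B\gets B\cup B_j$.\;
}
\Return $B$.\;
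\end{algorithm}

If the condition in the loop holds, then \eqref{eq:cut} fails for some $f$, because $d^\tau_\mu$ is an average of the $d^\tau_f$. So the early return is well defined. The function $\mu\mapsto\ln Z_{\tau-1}(U,\mu)$ is convex and $\cO(s)$-Lipschitz in the $\ell_1$ norm, so the first line takes polynomial time by (E3). Every $q_j(h,g)$ lies between $n^{-2}e^{-\cO(s)}$ and $e^{\cO(s)}$, so weights of polynomial bit length can be computed. Hence the whole procedure runs in polynomial time.

\begin{lemma}\label{lem:greedy}
If \textsc{ChooseBatch} returns a batch $B$, then
\[
\sum_{\substack{(h,g)\in U\times U\\ \text{not separated by }B}}\nu_h\nu_g\,e^{4s\,d^\tau_\mu(h,g)}\le e^\eta.
\]
\end{lemma}
\begin{proof}
Let $W_j$ be the sum of $q_j$ over the pairs in $U\times U$ that $B_1\cup\dots\cup B_j$ does not separate. Then $W_0=1$. With the weights $\omega$ of iteration $j$,
\[
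W_j\le\sum_{h,g}\omega(h,g)-\omega(B_j)
\le\sum_{h,g}\omega(h,g)\Big(1-\frac{d^\tau_\mu(h,g)}{\beta}\Big)
\le\sum_{h,g}\omega(h,g)\,e^{-d^\tau_\mu(h,g)/\beta}
\le e^{\eta/k}W_{j-1}.
\]
The first and last inequalities use the choice of $\omega$. The second holds because the procedure did not return early, and the third is $1-x\le e^{-x}$. Hence $W_k\le e^\eta$. Since $k/\beta=4s$, this is the claim.
\end{proof}

\begin{lemma}\label{lem:potential}
Suppose that \textsc{ChooseBatch}$(U,\tau)$ returns a batch $B$. Then every class $U'$ into which $B$ splits $U$ satisfies $\Phi_\tau(U')\le\Phi_{\tau-1}(U)+5s\eta$.
\end{lemma}
\begin{proof}
Let $\lambda\in\Delta(U')$. Apply \eqref{eq:gibbs} on $U'\times U'$ to the product distribution $\lambda\times\lambda$ and the numbers $\ln\nu_h+\ln\nu_g+4s\,d^\tau_\mu(h,g)$. No pair in $U'\times U'$ is separated by $B$, so Lemma~\ref{lem:greedy} gives
\begin{equation}\label{eq:pairs}
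2\sum_h\lambda_h\ln\nu_h+4s\sum_{h,g}\lambda_h\lambda_g\,d^\tau_\mu(h,g)+2\Ent(\lambda)\le\eta.
\end{equation}
By the definition of $\nu$, we have $sR_{\tau-1}(h,\mu)=\ln Z_{\tau-1}(U,\mu)+\ln\nu_h$ for $h\in U$. Therefore
\begin{align*}
s\,(1-\norm{v^\tau_\lambda}^2)+\Ent(\lambda)
&\le\ln Z_{\tau-1}(U,\mu)+\sum_h\lambda_h\ln\nu_h\\
&\qquad+2s\sum_{h,g}\lambda_h\lambda_g\,d^\tau_\mu(h,g)+\Ent(\lambda)+3s\eta\\
&\le\Phi_{\tau-1}(U)+\eta+\eta/2+3s\eta,
\end{align*}
where the first inequality is Lemma~\ref{lem:step}, and the second uses the choice of $\mu$ and \eqref{eq:pairs}. Since $s\ge1$, maximizing over $\lambda$ and applying Lemma~\ref{lem:dual} completes the proof.
\end{proof}

\subsection{The complete algorithm}

To \emph{round} a feasible point, we build a strategy from the root down. For $\tau=1,\dots,T$, we call \textsc{ChooseBatch}$(U,\tau)$ for each cell $U$ at depth $\tau-1$. After at most $nT$ calls we have either a strategy or a violated oracle inequality.

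\begin{lemma}\label{lem:cost}
If the rounding produces a strategy, then its cost is at most $(1+\epsilon)P$.
\end{lemma}
\begin{proof}
By \eqref{S1} and Lemma~\ref{lem:dual}, $\Phi_0(\cH)\le\ln n+s\eta$. By Lemma~\ref{lem:potential}, every cell $U$ at depth $\tau$ satisfies
\[
\Phi_\tau(U)\le\ln n+(5T+1)s\eta.
\]
Suppose that $C_h>\tau$, where $0\le\tau\le T$. Then the cell $U$ of $h$ at depth $\tau$ contains some $g\ne h$. Let $\lambda$ be uniform on $\{h,g\}$. By \eqref{S1} and \eqref{S4}, $\norm{v^\tau_\lambda}^2\le(1+y^\tau_h)/2+\eta$. Lemma~\ref{lem:dual} now gives
\[
\frac s2\,(1-y^\tau_h)\le\Phi_\tau(U)-\ln2+s\eta\le\ln n-\ln2+(5T+2)s\eta\le\ln n,
\]
because $(5T+2)s\eta\le1/2$. Thus $y^\tau_h\ge1-2s^{-1}\ln n\ge1-\epsilon/4$ whenever $C_h>\tau$. All terms of \eqref{S5} are nonnegative, so
\[
\sum_hp_h(C_h)=\sum_h\sum_{\tau=0}^{C_h-1}\big(p_h(\tau+1)-p_h(\tau)\big)\le\frac{P+\epsilon/2}{1-\epsilon/4}.
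\]
For $P\ge1$ the right side is at most $(1+\epsilon)P$. For $P=0$ it is less than $1$, and the cost, being an integer, is $0$.
\end{proof}

\begin{theorem}\label{thm:main}
Given an instance of \SDT{} with a $\beta$-oracle and $\epsilon\in(0,1]$, one can compute a strategy with the same $T$ slots and with cost at most $(1+\epsilon)\OPT$. Each of its batches is a union of $\lceil32\beta\epsilon^{-1}\ln n\rceil$ answers of the oracle for the slot in which it is performed. The reduction is deterministic and runs in time polynomial in the input size, $\beta$ and $1/\epsilon$.
\end{theorem}
\begin{proof}
For a guess $P$, run the ellipsoid method on the space of points. If the proposed point is infeasible, answer with a violated constraint, using (E2) for semidefiniteness. Otherwise round the point. If the rounding yields a violated oracle inequality, answer with it. If it yields a strategy, stop; by Lemma~\ref{lem:cost} the cost is at most $(1+\epsilon)P$.

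If $\OPT\le P$, then every answer is valid on the box of Lemma~\ref{lem:valid}, so by (E1) a strategy is found within a known polynomial number of steps. Failing to find one within this bound therefore proves that $\OPT>P$.

The guess $P=\sum_hp_h(T+1)$ always succeeds. Binary search finds a successful guess $P$ such that either $P=0$ or the guess $P-1$ fails. In both cases $P\le\OPT$.
\end{proof}

\section{Dates, rounds and precedence constraints}\label{sec:apps}

\subsection{Release dates and due dates}

Suppose that the admissible batches of a slot are the sets of at most $b$ tests available in it. Finding the best batch is then a weighted maximum coverage problem on pairs. The greedy algorithm has ratio $e/(e-1)<8/5$ \cite{NWF}, so it is an $8/5$-oracle whose answers are admissible. For $b=1$ it is a $1$-oracle. Theorem~\ref{thm:main} thus applies to any explicitly listed calendar of available tests and capacities. Dates written in binary need one more observation.

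\begin{observation}\label{obs:slots}
For both objectives of \RDT, some optimal strategy performs tests only at times in $\Theta=\{r_t+i: t\in\cT,\ i\in[n-1]\}$.
\end{observation}
\begin{proof}
In an optimal strategy, delete every batch that does not split its cell. At most $n-1$ batches remain on each root-to-leaf path. Proceeding from the root, move each batch to the earliest time that follows both the previous batch and the release dates of its own tests. Idle slots give no information, so the result is a strategy, and no identification time increases. By induction, the $i$-th batch on a path is performed at time $r_t+j$ for some test $t$ and some $j\in[i]$.
\end{proof}

\begin{theorem}\label{thm:dates}
For \RDT{} with $b$ machines there are deterministic algorithms that respect all release dates and achieve the following.
\begin{itemize}
\item Total penalty at most $(1+\epsilon)\OPT$ on $\cO(\epsilon^{-1}\log n)\cdot b$ machines, for any $\epsilon\in(0,1]$, in time polynomial in the input size and $1/\epsilon$.
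\item Maximum penalty at most $\OPT$ on $\cO(\log n)\cdot b$ machines, in polynomial time.
\end{itemize}
In particular, if one machine can meet all due dates, then a strategy that meets them on $\lceil32\ln n\rceil$ machines can be found in polynomial time.
\end{theorem}
\begin{proof}
Create one slot for each time $\theta\in\Theta$, with penalties $p_h(\theta)$. For the first claim, charge $1+2\sum_hp_h(\max\Theta)$ for any hypothesis that is never identified. By Observation~\ref{obs:slots}, the resulting instance of \SDT{} has optimum $\OPT$. The extra charge exceeds $(1+\epsilon)\OPT$, so the strategy of Theorem~\ref{thm:main} identifies every hypothesis.

For the second claim, try each value $\Lambda=p_h(\theta)$ with $h\in\cH$ and $\theta\in\Theta$. Replace penalties that are at most $\Lambda$ by $0$, and all others, including the one for non-identification, by $1$. Apply Theorem~\ref{thm:main} with $\epsilon=1$. For $\Lambda=\OPT$ the optimum is $0$, so the computed strategy has cost $0$. Return the strategy for the least $\Lambda$ that gives cost $0$.
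\end{proof}

The same bounds hold if the algorithm keeps $b$ machines and makes them faster by the stated factor, since every batch then still fits in its slot.

\begin{corollary}\label{cor:batch}
\MBDT{} has a polynomial-time $\cO(\log n)$-approximation algorithm. The ratio does not depend on $r$, and the strategy uses at most $r$ rounds.
\end{corollary}
\begin{proof}
For each $b\in[m]$, take $r$ slots in which all batches of size at most $b$ are admissible. Charge $1$ for non-identification and $0$ otherwise. For $b=\OPT$, Theorem~\ref{thm:main} with $\epsilon=1$ returns a strategy of cost $0$ whose batches have size $\cO(b\log n)$.
\end{proof}

\subsection{Precedence constraints}

The oracle that we need here is a weighted version of the budgeted covering problem of \cite{SD}. An \emph{$(\alpha,\beta)$-approximation} receives pair weights $\omega$ and an integer budget $b$. It returns a closed set $B$ with $|B|\le\alpha b$, such that $\beta\,\omega(B)\ge\omega(B')$ for every closed set $B'$ with $|B'|\le b$. The next lemma adapts reductions from \cite{MMW,SD}.

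\begin{lemma}\label{lem:oracles}
There are polynomial-time $(\alpha,2)$-approximations with $\alpha=1$ for inforests, $\alpha=\cO(\log n)$ for outforests, and $\alpha=\sqrt m$ for arbitrary orders.
\end{lemma}
\begin{proof}
The \emph{closure} of a test consists of the test and its predecessors. Regard each closure as a set that covers the pairs it separates and whose cost is its size. Weighted maximum coverage under a budget has an $e/(e-1)$-approximation \cite{KMN}, and a union of closures is closed.

In an inforest, a closed set is the disjoint union of the closures of its maximal elements, so we use the budget $b$. In an arbitrary order, a closed set of size at most $b$ is a union of at most $b$ closures, each of size at most $b$. If $b\le\sqrt m$ we use the budget $b^2$, and otherwise we return all tests.

For an outforest, join a new root to all minimal tests and give all edges unit cost. Closed sets then correspond to subtrees containing the root. Belgi and Nutov \cite[Theorem~1(i)]{BN} give a deterministic polynomial-time algorithm that, for a monotone submodular reward and an integer $\ell$, finds a rooted tree of cost $\cO(b\log\ell)$. Its reward is at least half that of any $\ell$ vertices of a rooted tree of cost at most $b$. We take the reward $\omega(\cdot)$ and $\ell=n^2$, since one test per separated pair attains the full reward.
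\end{proof}

\begin{corollary}\label{cor:rounds}
\PCRDT{} has polynomial-time approximation algorithms with ratio $\cO(r\log n)$ for inforests, $\cO(r\log^2n)$ for outforests and $\cO(r\sqrt m\log n)$ for arbitrary orders.
\end{corollary}
\begin{proof}
Guess $b=\OPT$. Take $r$ slots whose admissible batches are the closed sets of size at most $b$, with the penalties of Corollary~\ref{cor:batch}. In an optimal strategy, replace each batch by the set of all tests performed up to and including that slot. The cells do not change, so the instance of \SDT{} has optimum $0$. Theorem~\ref{thm:main} and Lemma~\ref{lem:oracles} give a strategy of cost $0$ whose batches are closed and have size $\cO(\alpha b\log n)$.
\end{proof}

When precedence constraints and dates occur together, we do not know how to preserve the dates exactly. We obtain the following weaker statement.

\begin{corollary}\label{cor:stretch}
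Consider \RDT{} with total penalty on one machine, with the additional rule that a test may be performed only after its predecessors. Let $\alpha$ be as in Lemma~\ref{lem:oracles} and let $\epsilon\in(0,1]$. In time polynomial in the input size and $1/\epsilon$, one can find a feasible one-machine strategy with
\[
\sum_hp_h\big(\lceil C_h/\sigma\rceil\big)\le(1+\epsilon)\OPT,\qquad\text{where }\sigma=\cO(\alpha\epsilon^{-1}\log^2n).
\]
\end{corollary}
\begin{proof}
Some optimal strategy finishes by time $\max_tr_t+m$. Let $2^J$ be the least power of two that is at least this number, and let $L=\lfloor\log_2n\rfloor+1$. For $j=0,\dots,J$, create a group of $L$ slots. Its admissible batches are the closed sets of at most $2^j$ tests, all released before time $2^j$. Identifying $h$ in this group costs $p_h(a_j)$, where $a_j=\lfloor2^{j-1}\rfloor+1$. Non-identification has a prohibitive penalty, as in Theorem~\ref{thm:dates}. The oracle applies Lemma~\ref{lem:oracles} to the tests whose whole closure is released before time $2^j$.

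We claim that this instance has optimum at most $\OPT$. Truncate the optimal tree at time $2^j$. The tests on each of its root-to-leaf paths form an admissible batch for group $j$. Maintain a node $x$ whose cell is known to contain the target, starting from the root. In each slot, perform the path that passes through $x$ and then always moves to a child with the largest cell. The replies place the target either in the final leaf or in a child off the path. The cell of such a child is at most half as large as that of $x$. Hence $L$ slots determine the leaf of the target. A hypothesis whose optimal identification time lies in $[a_j,2^j]$ is therefore identified by the end of group $j$, which proves the claim.

Apply Theorem~\ref{thm:main}, and let $k=\cO(\epsilon^{-1}\log n)$ be the number of oracle answers per batch. Execute the resulting strategy on one machine as follows. Before group $j$, wait for $2^j$ time units. Then perform its batches one after another, each in topological order, skipping tests that were already done. All constraints are respected, and group $j$ ends by time $(1+Lk\alpha)2^{j+1}\le\sigma a_j$ for $\sigma=4(1+Lk\alpha)$.
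\end{proof}

\section{Hardness}\label{sec:hard}

\subsection{The logarithmic factor}

We use a standard encoding of covering as identification, similar to the one in \cite{SD}.

\begin{theorem}\label{thm:loghard}
Let $\gamma>0$ be fixed. Unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time algorithm with $(1-\gamma)\ln n$ machines meets all due dates on every instance on which one machine can meet them. This holds even with a common due date and all release dates equal to zero. Under the same assumption, for every fixed $r$, neither \MBDT{} nor \PCRDT{} with the empty order has an $o(\log n)$-approximation.
\end{theorem}
\begin{proof}
Take an instance of \textsc{Set Cover} with universe $X$ and optimum $c$. The hypotheses are the elements of $X$ and one further hypothesis $h_0$. The test for a set $S$ has the parts $\{x\}$ for $x\in S$, and one part containing everything else. Performing the tests of a cover identifies every hypothesis. Conversely, the tests performed until $h_0$ is identified always form a cover.

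With the common due date $c$, one machine suffices, and a strategy that meets this date on $k$ machines gives a cover of size at most $kc$. Trying all values of $c$ gives a $k$-approximation for \textsc{Set Cover}. Since $n=|X|+1$, the first claim follows from the $(1-o(1))\ln|X|$ hardness of Dinur and Steurer \cite{DS}.

For \MBDT{} the optimum is at most $c$, and a solution with batch size $b$ gives a cover of size at most $rb$. For \PCRDT{} the optimum equals $c$, and every solution gives a cover whose size is at most its value.
\end{proof}

The last argument also works when the sets carry a partial order. The hardness of outforest-constrained set cover, which \cite{SD} derives from \cite{HK}, therefore carries over. For every fixed $\gamma>0$, \PCRDT{} on outforests has no $\cO(\log^{2-\gamma}n)$-approximation unless $\mathrm{NP}\subseteq\mathrm{ZTIME}(n^{\operatorname{polylog}n})$.

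\subsection{The dependence on the accuracy}

In \textsc{Minimum $K$-Union} we are given nonempty sets $E_1,\dots,E_Q$, and we must choose $K\ge1$ of them with the smallest union. Chlamt\'a\v{c}, Dinitz and Makarychev \cite{CDM} derive the following from their Hypergraph Dense versus Random conjecture. For every $c<1/4$ there is a constant $q$ such that the problem has no polynomial-time $\cO(Q^c)$-approximation, even when all sets have size $q$.

\begin{theorem}\label{thm:union}
Consider \RDT{} with $b=1$, where the objective is the total tardiness or the number of late hypotheses. Suppose that an algorithm returns a strategy of cost at most $(1+\epsilon)\OPT$ on $k(n,\epsilon)$ machines, in time polynomial in the input size and $1/\epsilon$. Then \textsc{Minimum $K$-Union} with $Q$ sets of size $q$ has a polynomial-time approximation algorithm with ratio $2k\big((q+1)Q,\frac1{Q+1}\big)$.
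\end{theorem}
\begin{proof}
Guess the optimal union size $u\ge1$. Create a hypothesis $h_i$ for each $i\in[Q]$, and a hypothesis $h_{i,x}$ for each $x\in E_i$. The due date of $h_i$ is $u+1$, and that of $h_{i,x}$ is $u+2$. There are three kinds of tests.
\begin{itemize}
\item For each element $x$, the test $t_x$ tells whether the target is $h_{i,x}$ for some $i$. Its release date is $0$.
\item The test $t_\circ$ reveals the index $i$ of the target. Its release date is $u$.
\item The test $t_*$ reveals the target. Its release date is $u+1$.
\end{itemize}
One machine can perform the tests $t_x$ of an optimal union, then $t_\circ$, and then $t_*$. At most $Q-K$ hypotheses are late, each by one unit. Costs are integers, so for $\epsilon=1/(Q+1)$ the algorithm also pays at most $Q-K$. It therefore identifies at least $K$ of the hypotheses $h_i$ by time $u+1$.

In the first $u$ slots only the tests $t_x$ are available, and all the $h_i$ give the same replies to them. Hence the batches of the first $u+1$ slots are the same for all targets $h_i$. Let $Y$ be the set of elements $x$ for which $t_x$ occurs in these batches. Then $|Y|\le k(u+1)\le2ku$. Apart from $t_*$, only $t_x$ separates $h_i$ from $h_{i,x}$. So $E_i\subseteq Y$ for every $h_i$ that is identified on time, and we obtain $K$ sets whose union has size at most $2ku$.
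\end{proof}

\begin{corollary}\label{cor:eps}
Assume the Hypergraph Dense versus Random conjecture, and fix $c<1/4$. For either objective of Theorem~\ref{thm:union}, no algorithm that runs in time polynomial in the input size and $1/\epsilon$ achieves cost $(1+\epsilon)\OPT$ on $\epsilon^{-c}n^{o(1)}$ machines for all $\epsilon\in(0,1]$. Moreover, no polynomial-time algorithm achieves cost $\OPT$ on $n^c$ machines.
\end{corollary}

\section{Conclusions and open problems}

For unit tests without precedence constraints, logarithmic resource augmentation handles release dates and arbitrary due dates, and it is necessary unless $\mathrm{P}=\mathrm{NP}$. The two objectives named in \cite{SD} behave differently. Maximum lateness can be matched exactly. Total tardiness can be matched within any fixed factor above $1$, but matching it exactly requires polynomially many machines under the Hypergraph Dense versus Random conjecture.

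Our method uses the fact that the admissible batches of a slot do not depend on earlier choices. Prerequisites and tests that last several slots both break this property. Can the stretch in Corollary~\ref{cor:stretch} be replaced by faster machines with unchanged dates, at least for forests? Does Theorem~\ref{thm:dates} extend to arbitrary processing times? It is also open whether the factor $r$ in Corollary~\ref{cor:rounds} can be removed, and which power of $1/\epsilon$ between $1/4$ and $1$ is the right one. Finally, we have not narrowed the polynomial gap between the upper and lower bounds for arbitrary precedence constraints.

\begin{thebibliography}{99}\small
\bibitem{AAK} A.~Agarwal, S.~Assadi, S.~Khanna. Stochastic submodular cover with limited adaptivity. \emph{SODA}, 2019.
\bibitem{Arkin} E.~Arkin, H.~Meijer, J.~Mitchell, D.~Rappaport, S.~Skiena. Decision trees for geometric models. \emph{Int. J. Comput. Geom. Appl.} 8, 1998.
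\bibitem{BP} N.~Bansal, K.~Pruhs. The geometry of scheduling. \emph{SIAM J. Comput.} 43, 2014.
\bibitem{BSS} H.~Barnum, M.~Saks, M.~Szegedy. Quantum query complexity and semi-definite programming. \emph{CCC}, 2003.
\bibitem{BN} A.~Belgi, Z.~Nutov. Group Steiner tree and directed submodular orienteering. arXiv:2612.31745, 2026.
\bibitem{BDK} P.~Berman, B.~DasGupta, M.-Y.~Kao. Tight approximability results for test set problems in bioinformatics. \emph{J. Comput. Syst. Sci.} 71, 2005.
\bibitem{CFLP} R.~Carr, L.~Fleischer, V.~Leung, C.~Phillips. Strengthening integrality gaps for capacitated network design and covering problems. \emph{SODA}, 2000.
\bibitem{CDM} E.~Chlamt\'a\v{c}, M.~Dinitz, Y.~Makarychev. Minimizing the union: tight approximations for small set bipartite vertex expansion. \emph{SODA}, 2017.
\bibitem{CLS} F.~Cicalese, E.~Laber, A.~Saettler. Diagnosis determination: decision trees optimizing simultaneously worst and expected testing cost. \emph{ICML}, 2014.
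\bibitem{DS} I.~Dinur, D.~Steurer. Analytical approach to parallel repetition. \emph{STOC}, 2014.
\bibitem{GGN} R.~Ghuge, A.~Gupta, V.~Nagarajan. The power of adaptivity for stochastic submodular cover. \emph{ICML}, 2021.
\bibitem{GLS} M.~Gr\"otschel, L.~Lov\'asz, A.~Schrijver. \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.
\bibitem{GNR} A.~Gupta, V.~Nagarajan, R.~Ravi. Approximation algorithms for optimal decision trees and adaptive TSP problems. \emph{Math. Oper. Res.} 42, 2017.
\bibitem{HK} E.~Halperin, R.~Krauthgamer. Polylogarithmic inapproximability. \emph{STOC}, 2003.
\bibitem{KP} B.~Kalyanasundaram, K.~Pruhs. Speed is as powerful as clairvoyance. \emph{J. ACM} 47, 2000.
\bibitem{KMN} S.~Khuller, A.~Moss, J.~Naor. The budgeted maximum coverage problem. \emph{Inf. Process. Lett.} 70, 1999.
\bibitem{MMW} J.~McClintock, J.~Mestre, A.~Wirth. Precedence-constrained min sum set cover. \emph{ISAAC}, 2017.
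\bibitem{NWF} G.~Nemhauser, L.~Wolsey, M.~Fisher. An analysis of approximations for maximizing submodular set functions I. \emph{Math. Program.} 14, 1978.
\bibitem{PSTW} C.~Phillips, C.~Stein, E.~Torng, J.~Wein. Optimal time-critical scheduling via resource augmentation. \emph{Algorithmica} 32, 2002.
\bibitem{Sion} M.~Sion. On general minimax theorems. \emph{Pacific J. Math.} 8, 1958.
\bibitem{SD} M.~Szyfelbein, D.~Dereniowski. Precedence-constrained decision trees and coverings. arXiv:2602.21312, 2026.
\bibitem{Young} N.~Young. Randomized rounding without solving the linear program. \emph{SODA}, 1995.
\end{thebibliography}

\end{document}
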